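# The Best Diverse Set Is a Simplex: Exactly Optimal Candidates for Two-Phase Model Development

Claude

*Autonomous unpublished manuscript*

## Abstract

A model tuned on an offline metric is rarely the best model online. A two-phase strategy hedges against this gap by promoting $K$ diverse candidates to an online test. We determine which candidates maximize the probability of improving over a baseline when the online optimum is the offline optimum shifted in a uniformly random direction. In dimension $d\ge 12K^2$, they are the vertices of a regular simplex on an explicit level set of the offline metric. The main contribution is the geometric theorem behind this answer: $K$ equal caps of any size cover the most of the sphere $S^{d-1}$ when their centers form a regular simplex. This statement strengthens the recent resolution of the Weak Simplex Conjecture from Gaussian vectors to all rotation-invariant vectors in these dimensions. The proof is self-contained.

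## 1 Introduction

Komiyama, Malkomes, Cheng, and McCourt (2022) proposed replacing offline optimization by a search for diverse satisfactory models, followed by an online test. Their criterion is the probability that the deployed model beats a baseline. They bounded this probability for independently sampled candidates, but used a determinantal point process to spread the candidates out in practice. They left open both the theory of dependent selection and the choice of the offline threshold $\tau$.

Behind both questions is a more basic one: *which diverse set is best?* We study it in an idealized form of their synthetic benchmark, where the peak of the objective moves by a fixed distance in a random direction. Each candidate then succeeds on a spherical cap of directions, so the task is to cover as much of a sphere as possible with $K$ caps.

General results on subset selection give approximations (Nemhauser et al., 1978; Mehta et al., 2020), but exact answers are scarce. Fejes Tóth (1953) showed that the regular tetrahedron is optimal for four caps in $\mathbb R^3$. Landau & Slepian (1966) pursued a geometric proof of the optimality of simplex codes, but their argument is valid only in dimension three (see the account in Mulgund, 2026a).

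The closest results are Gaussian. Mulgund (2026a) proved the Weak Simplex Conjecture. Mulgund (2026b) then proved that the regular simplex stochastically maximizes the maximum of $K$ centered unit-variance jointly Gaussian variables, settling a conjecture of Balitskiy et al. (2017). Because the norm of a Gaussian vector is random, these results compare an *average* over cap sizes. A fixed baseline requires the comparison at one cap size. Gou & Long (2026) solved a different selection problem, with Gaussian shift and quadratic loss, for three candidates.

We prove the comparison at every cap size whenever $d\ge12K^2$. To our knowledge, it was not previously known in any finite dimension for any $K\ge5$. We expect it to hold for all $d\ge K-1$, but we do not prove that.

## 2 Two-phase development strategy under a shifted optimum

Models are points $x\in\mathbb R^d$, with $d\ge2$. The offline metric is $\tilde y$, the online metric is $y$, and the baseline performance is $y_0$. We place the offline optimum at the origin and take
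$$\tilde y(x)=f(|x|),\qquad y(x)=f(|x-\lambda\Theta|).$$
Here $f:[0,\infty)\to[0,1]$ is continuous and strictly decreasing, $\lambda>0$, and $\Theta$ is uniform on the unit sphere $S^{d-1}$.

Unit vectors $u_1^*,\dots,u_K^*$ form a *regular simplex* if $\langle u_i^*,u_j^*\rangle=-1/(K-1)$ for all $i\neq j$.

### 2.1 Offline development phase

The offline phase knows $f$, $\lambda$, and $y_0$, but nothing about $\Theta$. It commits to $K\ge2$ candidates, whose probability of improvement is
$$\mathrm{PI}(x_1,\dots,x_K)=\mathbb P\Big[\max_i y(x_i)>y_0\Big].$$

### 2.2 Online development phase

In each of $T$ rounds, the online phase selects a candidate $x_i$ and observes a Bernoulli reward with mean $y(x_i)$. It then deploys one candidate $x^{(T)}$.

**Algorithm 1** Simplex development

1. Solve $f(\rho)=y_0$ and set $r^*=\sqrt{\lambda^2-\rho^2}$.
2. Promote $x_i=r^*u_i^*$ for $i\in[K]$.
3. Sample each candidate $\lfloor T/K\rfloor$ times and deploy the one with the highest empirical mean.

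## 3 Theoretical analysis of the strategy

### 3.1 Theoretical analysis of candidate selection

**Theorem 1.** (Optimal covering by equal caps) Let $K\ge2$ and $d\ge12K^2$. For all unit vectors $u_1,\dots,u_K\in\mathbb R^d$ and all $t\in\mathbb R$,
$$\mathbb P\Big[\max_i\langle u_i,\Theta\rangle>t\Big]\le\mathbb P\Big[\max_i\langle u_i^*,\Theta\rangle>t\Big].$$
If $0<t<t_K:=\sqrt{(K-2)/(2K-2)}$, equality holds only for a regular simplex.

The proof is in Appendix A. For $t\ge t_K$ the caps of the simplex are disjoint, so every arrangement of disjoint caps ties with it.

**Remark 1.** (Consequences beyond model selection) Conditioning on the norm shows that Theorem 1 holds with $\Theta$ replaced by any rotation-invariant random vector in $\mathbb R^d$. Every $K\times K$ correlation matrix is a Gram matrix in dimension $12K^2$. The Gaussian case therefore recovers the inequality of Mulgund (2026b) for every $K$.

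Also, consider $K$ equiprobable signals $x_i$ of equal norm in $\mathbb R^d$, with additive noise density $\phi(|z|)$ for a nonincreasing $\phi$. The probability of correct decoding is $K^{-1}\int\max_i\phi(|z-x_i|)\,dz$. On each sphere about the origin, the integrand is nondecreasing in $\max_i\langle x_i,z\rangle$. Thus the simplex code is optimal for every such noise law when $d\ge12K^2$.

**Remark 2.** (Method and attribution) We minimize the difference between the two uncovered areas jointly over the configuration and $t$. Induction gives a lower bound on the facets of an associated convex body. In the Gaussian limit, this step would finish the proof. We claim no priority for that part of the argument relative to Mulgund (2026b).

On the sphere, the derivative in $t$ contains an additional term of the opposite sign, coming from the faces of codimension two. We bound this term from above by Steiner symmetrization and show that the slack in the facet bound absorbs it. The first-variation formula we use is a spherical form of identities of Plackett (1954) and Csikós (1998).

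**Assumption 1.** (The offline optimum loses to the baseline) We have $y_0=f(\rho)$ for some $0<\rho<\lambda$.

If $\rho>\lambda$, the offline optimum always beats the baseline and diversity is unnecessary.

**Theorem 2.** (Optimal candidates) Under Assumption 1, let $r^*=\sqrt{\lambda^2-\rho^2}$ and $t^*=r^*/\lambda$.

1. In every dimension, moving each candidate radially to norm $r^*$ cannot decrease $\mathrm{PI}$.
2. If $d\ge12K^2$, then
$$\max_{x_1,\dots,x_K\in\mathbb R^d}\mathrm{PI}(x_1,\dots,x_K)=P^*:=\mathbb P\Big[\max_i\langle u_i^*,\Theta\rangle>t^*\Big],$$
and $x_i=r^*u_i^*$ attains the maximum.
3. If, in addition, $t^*<t_K$, these are the only optimal candidates up to an orthogonal transformation.

The proof is in Appendix B.

### 3.2 Theoretical analysis of the online phase

**Corollary 1.** (Optimality among two-phase strategies) Under Assumption 1 and $d\ge12K^2$, every two-phase strategy with $K$ candidates satisfies
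$$\mathbb P[y(x^{(T)})>y_0]\le P^*\quad\text{for every }T.$$
For Algorithm 1, this probability tends to $P^*$ as $T\to\infty$.

The proof is in Appendix B. The upper bound covers randomized selection, including independent and determinantal sampling, followed by any adaptive online test.

### 3.3 Implications for the choice of τ and K

**Remark 3.** (The offline threshold) The optimal candidates all have offline score $\tau^*=f(r^*)$, which depends on neither $K$ nor $d$. They lie on the boundary of the satisfactory region $\{\tilde y\ge\tau^*\}$. Nothing is gained by covering its interior, and the offline optimum is not promoted.

**Remark 4.** (The price of committing once) The solid cap at height $t^*$ lies in the half-ball over the same base, whose radius is $\rho/\lambda$. Monotonicity of surface area for convex bodies and a union bound give
$$\mathrm{PI}\le\tfrac K2(\rho/\lambda)^{d-1}$$
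for all $K$ and $d$. For fixed $\rho/\lambda$, every selection rule therefore needs exponentially many candidates to succeed with constant probability. By contrast, exact online values at $d$ linearly independent models determine $\Theta$, so a second round of model selection could reach the online optimum.

## 4 Illustration

For a Gaussian profile $f(r)=\exp(-r^2/2\sigma^2)$, Remark 3 gives
$$\tau^*=\frac{y(0)}{y_0}.$$
The best threshold is the online score of the offline optimum divided by the baseline. This uses only part 1 of Theorem 2, so it holds in every dimension.

For their two largest shifts, Komiyama et al. (2022, Table 1) report online scores of $0.46$ and $0.27$ for the offline optimum, against $y_0=0.7$. The formula gives $\tau^*\approx0.66$ and $0.39$, both below the $0.75$ they used. Their objectives only approximate our model, so these numbers are illustrative. We ran no experiments.

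## 5 Conclusion

Under a shift in a uniformly random direction, the best diverse set is a regular simplex on an explicit offline level set, provided $d\ge12K^2$. The underlying cap theorem extends the Gaussian simplex comparisons to every rotation-invariant law in those dimensions.

Our proof does not cover $K-1\le d<12K^2$, which includes typical low-dimensional hyperparameter searches. Anisotropic shifts and exact optimality at finite $T$ also remain open.

## References

A. Balitskiy, R. Karasev, and A. Tsigler. Optimality of codes with respect to error probability in Gaussian noise. Preprint, 2017.

B. Csikós. On the volume of the union of balls. *Discrete & Computational Geometry*, 20, 1998.

L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

Y. Gou and C. Long. The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858, 2026.

J. Komiyama, G. Malkomes, B. Cheng, and M. McCourt. Bridging offline and online experimentation: Constraint active search for deployed performance optimization. *Transactions on Machine Learning Research*, 2022.

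H. J. Landau and D. Slepian. On the optimality of the regular simplex code. *Bell System Technical Journal*, 45, 1966.

A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. arXiv:2012.07935, 2020.

A. Mulgund. Stochastic domination of Gaussian maxima: A resolution of the Weak Simplex Conjecture. arXiv:2607.14087, 2026a.

A. Mulgund. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452, 2026b.

G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

## A Proof of Theorem 1

We use Prékopa's theorem: integrating a log-concave function over some of its variables gives a log-concave function of the others (Prékopa, 1973).

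Write $n=K$, $k=n-1$, and $\ell=n-2$. Let $G=(g_{ij})$ be the Gram matrix of $u_1,\dots,u_n$, and let $\mathcal A(G,t)$ be the area of
$$\{\theta\in S^{d-1}:\langle u_i,\theta\rangle\le t\text{ for all }i\}.$$
A subscript $*$ marks a quantity for the regular simplex at the same $t$. In particular, $g_*=-1/k$. We must show that $E(G,t)=\mathcal A(G,t)-\mathcal A_*(t)\ge0$.

For $t\le0$ we have $\mathcal A_*(t)=0$, because $\sum_iu_i^*=0$. For $t\ge t_n$ the open caps of the regular simplex are disjoint, because $|u_i^*+u_j^*|=2t_n$. The union bound then gives $E\ge0$. Since $t_2=0$, this settles $n=2$.

Let $n\ge3$, and assume the theorem for $n-1$. The function $E$ is continuous, so it has a minimum over correlation matrices $G$ and $t\in[0,t_n]$. Both assertions of the theorem follow from this claim.

**Claim.** If $(G,t)$ is a minimizer and $0<t<t_n$, then $G$ is the Gram matrix of a regular simplex.

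We may assume that the $u_i$ are distinct. Indeed, slightly moving the extra copies of a repeated vector cannot increase $\mathcal A$, and it leaves the configuration nonregular.

### A.1 First variation

For distinct unit vectors and $0<t<1$, define
$$\mathcal C=\{x:|x|\le1,\ \langle u_i,x\rangle\le t\text{ for all }i\},\qquad H_i=\{x:\langle u_i,x\rangle=t\}.$$
The volumes of the facets and ridges of $\mathcal C$ are
$$B_i=\operatorname{vol}_{d-1}(\mathcal C\cap H_i),\qquad R_{ij}=\operatorname{vol}_{d-2}(\mathcal C\cap H_i\cap H_j).$$
For $i\ne j$, put $M_{ij}=R_{ij}/\sqrt{1-g_{ij}^2}$, with $M_{ij}=0$ if $g_{ij}=-1$.

The squared distance from the origin to $H_i\cap H_j$ is
$$\delta_{ij}=\frac{2t^2}{1+g_{ij}}.$$
Thus $M_{ij}$ vanishes when $g_{ij}$ is near $-1$. No third hyperplane $H_l$ contains a nonempty $H_i\cap H_j$, since $u_i,u_j,u_l$ would then be three collinear points on a sphere. By dominated convergence, $B_i$ and $M_{ij}$ are continuous wherever the vectors are distinct, including at singular $G$.

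After translation by $-tu_i$, the $i$th facet is
$$\{x\in u_i^\perp:\ |x|\le\sqrt{1-t^2},\ \langle\nu_{ij},x\rangle\le h_{ij}\text{ for }j\ne i\},\tag{1}$$
where
$$\nu_{ij}=\frac{u_j-g_{ij}u_i}{\sqrt{1-g_{ij}^2}},\qquad h_{ij}=t\sqrt{\frac{1-g_{ij}}{1+g_{ij}}}.$$
A constraint with $g_{ij}=-1$ is omitted. The bounding hyperplanes in (1) are distinct, and $B_i>0$.

**Lemma 1.** Along any continuously differentiable path of correlation matrices with off-diagonal entries below $1$, and with $t\in(0,1)$,
$$d\mathcal A=\sum_{i<j}M_{ij}\,dg_{ij}+\frac{(d-1)\sum_iB_i-t\sum_{i\ne j}(1-g_{ij})M_{ij}}{1-t^2}\,dt.\tag{2}$$

*Proof.* First let $G$ be invertible, and put $\phi(q)=(1-q)_+^{(d-n)/2}$. Under $x\mapsto(\langle u_i,x\rangle)_i$, volume on the ball and area on the sphere have the respective image densities
$$p_{\rm ball}(z)=\kappa(\det G)^{-1/2}\phi(z^\top G^{-1}z),\qquad p_{\rm sph}(z)=-2\kappa(\det G)^{-1/2}\phi'(z^\top G^{-1}z).$$
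Here $\kappa$ is the volume of the unit ball in $\mathbb R^{d-n}$. With $v=G^{-1}z$, differentiation gives
$$\frac{\partial p_{\rm sph}}{\partial g_{ij}}=\kappa(\det G)^{-1/2}\big[2(G^{-1})_{ij}\phi'+4v_iv_j\phi''\big]=\frac{\partial^2p_{\rm ball}}{\partial z_i\partial z_j}.$$
Integrating over $\{z_l\le t\text{ for all }l\}$ yields $\partial\mathcal A/\partial g_{ij}=M_{ij}$.

Let $A_i$ be the area of the spherical part of the boundary of (1). The coarea formula gives $\partial_t\mathcal A=\sum_iA_i/\sqrt{1-t^2}$. The divergence theorem in (1) gives
$$(d-1)B_i=\sqrt{1-t^2}\,A_i+\sum_{j\ne i}h_{ij}R_{ij}.$$
Since $h_{ij}R_{ij}=t(1-g_{ij})M_{ij}$, this proves (2).

For a path $G_s$ containing singular matrices, apply the integrated formula to $(1-\eta)G_s+\eta I$ and let $\eta\downarrow0$, using continuity of the coefficients. ∎

### A.2 Conditions at the minimizer

Complete $M$ to a symmetric matrix by setting $M_{ii}=-\sum_{j\ne i}g_{ij}M_{ij}$. Then $\operatorname{tr}(MG)=0$.

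For $\xi\in\mathbb R^n$ and $s\ge0$, normalize $G+s\xi\xi^\top$ to have unit diagonal. At $s=0$, its entries have derivatives $\xi_i\xi_j-g_{ij}(\xi_i^2+\xi_j^2)/2$. By (2), the right derivative of $\mathcal A$ is $\xi^\top M\xi/2$. Minimality gives
$$M\succeq0,\qquad\text{and hence}\qquad MG=0.$$

Define
$$m_i=\sum_jM_{ij}=\sum_{j\ne i}(1-g_{ij})M_{ij}\ge0,\qquad c=\sum_im_i.$$
The condition $\partial_tE=0$ reads
$$(d-1)\sum_i(B_i-B_*)=t(c-c_*).\tag{3}$$

Moreover, $c_*>0$. For the regular simplex, the point $t(u_i^*+u_j^*)/(1+g_*)$ lies in $H_i\cap H_j$. It has norm $t/t_n<1$ and satisfies the other constraints strictly, so $R_*>0$.

### A.3 A lower bound on the facets

Let $\mathcal B_i(h)$ be the volume of (1) as a function of the thresholds $h=(h_j)_{j\ne i}$. It is log-concave by Prékopa's theorem. Its gradient at $(h_{ij})_j$ is $(R_{ij})_j$, because the bounding hyperplanes are distinct.

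A facet of the regular configuration has all thresholds equal to $h_*=t\sqrt{n/\ell}$, and its $n-1$ normals form a regular simplex. We have $d-1\ge12(n-1)^2$. Applying the induction hypothesis on each sphere about the origin in $u_i^\perp$ therefore gives $\mathcal B_i(h_*\mathbf 1)\ge B_*$. An omitted constraint only increases this volume. The tangent inequality for $\log\mathcal B_i$ now gives
$$\log\frac{B_*}{B_i}\le\frac1{B_i}\sum_{j\ne i}R_{ij}(h_*-h_{ij}).\tag{4}$$

In particular, $m_i=0$ implies $B_i\ge B_*$. Thus $c=0$ would contradict (3). So $c>0$, and $MG=0$ shows that $G$ is singular.

The normals in (1) consequently span a space of dimension $q\le\ell$. Integrating out its orthogonal complement gives $\mathcal B_i(sh)=s^q\int_P\chi(s|x|)\,dx$, for a fixed polyhedron $P$ and a nonincreasing function $\chi$. Differentiating at $s=1$, we obtain
$$0\le\frac{tm_i}{\ell B_i}\le1.\tag{5}$$

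Put $\varepsilon_{ij}=1+kg_{ij}$. Its off-diagonal entries all vanish exactly for the regular simplex. For $i\ne j$, let $a=1-g_{ij}$ and $a'=(n/\ell)(1+g_{ij})$. Then $a'-a=2\varepsilon_{ij}/\ell$, and Cauchy–Schwarz gives $(\sqrt a+\sqrt{a'})^2\le4k/\ell$. Hence
$$\sqrt{aa'}-a=\frac{a'-a}2-\frac{(\sqrt{a'}-\sqrt a)^2}2\le\frac1\ell\Big(\varepsilon_{ij}-\frac{\varepsilon_{ij}^2}{2k}\Big).$$
We also have
$$R_{ij}(h_*-h_{ij})=tM_{ij}(\sqrt{aa'}-a),\qquad\sum_{j\ne i}M_{ij}\varepsilon_{ij}=m_i-nM_{ii}.$$
For $m_i>0$, inequality (4) therefore implies
$$\frac{B_*}{B_i}\le\exp\Big(\frac{tm_i}{\ell B_i}(1-q_i)\Big),\qquad q_i:=\frac{nM_{ii}}{m_i}+\frac1{2km_i}\sum_{j\ne i}M_{ij}\varepsilon_{ij}^2.$$
By (5) and convexity of the exponential,
$$B_i-B_*\ge\frac{tm_i}{\ell}\big(1-e^{1-q_i}\big).\tag{6}$$

Set $w_i=m_i/c$ and $s_i=nw_i$, so that $\sum_is_i=n$. Cauchy–Schwarz for the form $M$ gives
$$M\succeq c\,ww^\top.\tag{7}$$
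In particular, $q_i\ge nM_{ii}/m_i\ge s_i$. With $\psi(x)=x-1-\log x$, define
$$\omega_i=(q_i-s_i)+\psi(s_i)\ge0,\qquad\Omega=\sum_i\omega_i,$$
and put $\omega_i=\infty$ if $m_i=0$. In all cases,
$$B_i-B_*\ge\frac{tc}{n\ell}(s_i-e^{-\omega_i}).$$
Sum over $i$, and use $\sum_i(1-e^{-\omega_i})\ge1-e^{-\Omega}$. Since $d-1\ge12n\ell$, equation (3) yields
$$12(1-e^{-\Omega})\le1-\frac{c_*}{c}.\tag{8}$$

The rest of the proof bounds the right side from above in terms of $\Omega$.

### A.4 The minimizer is close to a regular simplex

By (8), $\Omega<\log(12/11)<\psi(3/2)$. Thus $0<s_i<3/2$ for every $i$.

From (7) and $\operatorname{tr}(MG)=0$ we get $\sum_iw_iu_i=0$. Choose a $k$-dimensional subspace $L$ containing the $u_i$. On $L$, define
$$Q=k\sum_iw_iu_iu_i^\top,\qquad\Xi=\|Q-I\|_F^2.$$
Since $\operatorname{tr}Q=k$ and $\sum_{i,j}w_iw_jg_{ij}=0$,
$$\Xi=k^2\sum_{i,j}w_iw_jg_{ij}^2-k=\sum_{i,j}w_iw_j\varepsilon_{ij}^2-n=\Xi_1+\Xi_2,\tag{9}$$
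where
$$\Xi_1=\sum_i(s_i-1)^2,\qquad\Xi_2=\sum_{i\ne j}w_iw_j\varepsilon_{ij}^2.$$

The matrix $(\varepsilon_{ij}^2)$ is positive semidefinite by the Schur product theorem. Also, the definition of $q_i$ and the bound $nM_{ii}/m_i\ge s_i$ give
$$\frac1c\sum_jM_{ij}\varepsilon_{ij}^2\le s_i^2+2s_i(q_i-s_i).$$
Using (7) in (9), we obtain $\Xi\le\sum_i[(s_i-1)^2+3(q_i-s_i)]$. Integrating $\psi'(x)=(x-1)/x$ shows that
$$\frac{(x-1)^2}{2\max(1,x)}\le\psi(x)\le\frac{(x-1)^2}{2\min(1,x)}.\tag{10}$$
Consequently,
$$\Xi\le3\Omega<0.262.\tag{11}$$

All eigenvalues $\mu_1,\dots,\mu_k$ of $Q$ therefore exceed $0.488$. So $G$ has rank $k$, and its kernel is spanned by the positive vector $w$. Since $MG=0$,
$$M=c\,ww^\top.\tag{12}$$

The set $S=\{x\in L:\langle u_i,x\rangle\le t\text{ for all }i\}$ is thus a bounded simplex. Its barycentric coordinates are $b_i(x)=w_i(1-\langle u_i,x\rangle/t)$. Let $V$ be its volume.

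The relation $\sum_iw_iu_i=0$ gives $|\det(u_j)_{j\ne i}|=Dw_i$ for some $D>0$. A change of variables and the Cauchy–Binet formula give, respectively,
$$V=\frac{t^k}{k!\,D\prod_iw_i},\qquad\det(Q/k)=D^2\prod_iw_i.$$
Hence $(V_*/V)^2=\det Q\prod_is_i$. Using $\sum_is_i=n$, $\sum_a\mu_a=k$, (10), and (11), we conclude that
$$0\le\log\frac V{V_*}=\frac12\sum_i\psi(s_i)+\frac12\sum_a\psi(\mu_a)\le\frac\Omega2+\frac{\Xi}{4(0.488)}\le2.1\,\Omega.\tag{13}$$

### A.5 An upper bound on the ridges

The face $S_{ij}=S\cap H_i\cap H_j$ is a simplex of dimension $p=n-3$. Under the uniform law on $S$, the pair $(b_i,b_j)$ has density $k(k-1)$ at $(0,0)$. The coarea formula therefore gives
$$\operatorname{vol}_p(S_{ij})=k(k-1)V\,w_iw_j\sqrt{1-g_{ij}^2}\,/t^2.$$
Define
$$z_{ij}=s_is_j\sqrt{\frac{1-g_{ij}^2}{1-g_*^2}}>0.$$
Let $S_0\subset\mathbb R^p$ be a centered copy of the corresponding face for the regular configuration. By the last formula and (12),
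$$\frac{\operatorname{vol}_p(S_{ij})}{\operatorname{vol}_p(S_0)}=\frac V{V_*}z_{ij},\qquad\frac{R_{ij}}{R_*}=\frac c{c_*}z_{ij}.\tag{14}$$

In the affine hull of $S_{ij}$, take the point nearest the origin as the center of coordinates. Integrating out $L^\perp$ gives
$$R_{ij}=\kappa'\int_{S_{ij}}(1-\delta_{ij}-|x|^2)_+^{(d-k)/2}\,dx,$$
where $\kappa'$ depends only on $d-k$.

Suppose first that $p\ge1$, and put
$$\Upsilon(\delta,s)=\kappa'\int_{sS_0}(1-\delta-|x|^2)_+^{(d-k)/2}\,dx.$$
By symmetry, $\Upsilon(\delta_*,1)=R_*>0$. The function $\Upsilon$ is jointly log-concave by Prékopa's theorem. It is nonincreasing in $\delta$ and nondecreasing in $s$, while $s^{-p}\Upsilon$ is nonincreasing in $s$. Thus $\log\Upsilon$ has a supergradient $(-b,\alpha p)$ at $(\delta_*,1)$ with $b\ge0$ and $0\le\alpha\le1$.

Lemma 2 in Appendix C says that a centered regular simplex maximizes such an integral among simplices of the same volume. Using $V\ge V_*$ and $p(z^{1/p}-1)\le z-1$, we get
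$$R_{ij}\le\Upsilon\Big(\delta_{ij},\big(\tfrac V{V_*}z_{ij}\big)^{1/p}\Big)\le\frac V{V_*}\Upsilon(\delta_{ij},z_{ij}^{1/p})\le\frac V{V_*}R_*\,e^{-b(\delta_{ij}-\delta_*)+\alpha(z_{ij}-1)}.$$
If $p=0$, the final bound holds with $\alpha=0$, by log-concavity of $\delta\mapsto(1-\delta)_+^{(d-k)/2}$.

Set $Y=\log(c/c_*)-\log(V/V_*)$. By (14) and $-\log z\le z^{-1}-1$,
$$Y\le-b(\delta_{ij}-\delta_*)+\alpha(z_{ij}-1)+(z_{ij}^{-1}-1)\qquad(i\ne j).\tag{15}$$

We have no upper bound on $b$, so we average (15) with weights that give its term the right sign. Let $\langle\cdot\rangle$ denote the average over ordered pairs $i\ne j$, and define
$$\pi_{ij}=s_is_j,\qquad v_{ij}=\pi_{ij}\frac{1-g_{ij}^2}{1-g_*^2}.$$
Then $z=\sqrt{\pi v}$. From $1-g_*^2=n\ell/k^2$, equation (9), and $\sum_{i,j}w_iw_j(1-g_{ij})=1$,
$$\langle v\rangle=1-\frac\Xi{k\ell},\qquad\langle v\delta\rangle=\delta_*.$$
Hence $\langle v(\delta-\delta_*)\rangle\ge0$.

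Since $G$ has rank $k$ and trace $n$, we have $\operatorname{tr}G^2\ge n^2/k$. Equivalently, $\langle g^2\rangle\ge g_*^2$. Jensen's inequality gives
$$\langle v/z\rangle=\Big\langle\sqrt{\frac{1-g^2}{1-g_*^2}}\Big\rangle\le1.$$
Multiplying (15) by $v_{ij}$ and averaging therefore yields
$$\Big(1-\frac\Xi{k\ell}\Big)Y\le\alpha\langle v(z-1)\rangle+\frac\Xi{k\ell}.\tag{16}$$

For $n=3$ we have $\alpha=0$, so (11) and (16) give $Y\le\Xi$.

Let $n\ge4$. We have $\langle\pi\rangle\le1$ and $\langle v\rangle\le1$, so $\langle z\rangle\le1$. Since $z$ lies between $\pi$ and $v$,
$$\langle v(z-1)\rangle\le\langle(v-1)(z-1)\rangle\le\big\langle(|\pi-1|+|v-\pi|)^2\big\rangle.$$
The identity $\pi_{ij}-1=(s_i-1)s_j+(s_j-1)$ and the bound $s_j<3/2$ give
$$\langle(\pi-1)^2\rangle\le\frac{25}{4n}\Xi_1\le\frac{25}{16}\Xi_1.$$
Also, $|v_{ij}-\pi_{ij}|=\pi_{ij}|\varepsilon_{ij}|\,|1-kg_{ij}|/(n\ell)\le\pi_{ij}|\varepsilon_{ij}|/\ell$. Thus
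$$\langle(v-\pi)^2\rangle\le\frac{9n}{4k\ell^2}\Xi_2\le\frac34\Xi_2.$$
The triangle and Cauchy–Schwarz inequalities now give $\langle v(z-1)\rangle\le\frac{37}{16}\Xi$. As $k\ell\ge6$, (11) and (16) imply
$$Y\le\frac{37/16+1/6}{1-0.262/6}\,\Xi\le2.6\,\Xi.$$

### A.6 Conclusion of the proof

For every $n\ge3$, we have shown $Y\le2.6\,\Xi\le7.8\,\Omega$. Together with (13), this gives $\log(c/c_*)\le10\,\Omega$. Substituting in (8),
$$12(1-e^{-\Omega})\le1-e^{-10\Omega}\le10(1-e^{-\Omega}).$$
Hence $\Omega=0$. By (11), $\Xi_2=0$, so $g_{ij}=-1/k$ for all $i\ne j$. This proves the claim and completes the induction. ∎

## B Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* A candidate at the origin never improves on the baseline, and we assign it an arbitrary direction. A candidate $ru$, with $r>0$ and $|u|=1$, improves exactly when
$$\langle u,\Theta\rangle>\frac{r^2+\lambda^2-\rho^2}{2r\lambda}.$$
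The right side is at least $t^*$, with equality only at $r=r^*$. This proves part 1. Part 2 follows from Theorem 1.

For part 3, Theorem 1 forces the directions $u_i$ of an optimal set to form a regular simplex. Suppose candidate $i$ has norm different from $r^*$. Its threshold is then some $t'>t^*$, possibly infinite.

Choose $t^*<s<\min(t',1)$ and a unit vector $e$ orthogonal to all the $u_j$. The point $su_i+\sqrt{1-s^2}\,e$ has negative inner product with each $u_j$, $j\ne i$. A neighborhood of this point is therefore missed by the original candidates and covered after rescaling. This contradicts optimality. ∎

*Proof of Corollary 1.* The deployed model can improve on the baseline only if some candidate does. The candidates are independent of $\Theta$, so conditioning on them and applying Theorem 2 gives the upper bound.

For Algorithm 1, condition on a value of $\Theta$ with $\Delta=\max_iy(x_i)-y_0>0$. By Hoeffding's inequality, the probability of deploying a model with $y\le y_0$ is at most $K\exp(-\lfloor T/K\rfloor\Delta^2/2)$. Dominated convergence gives the limit $P^*$. ∎

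## C Symmetrization of a simplex

The following argument is classical. We include it for completeness.

**Lemma 2.** Let $\chi:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing, with $\chi(r)\to0$ as $r\to\infty$. Among simplices $P\subset\mathbb R^p$ of a given volume $v>0$, a centered regular simplex maximizes $\int_P\chi(|x|)\,dx$.

*Proof.* By adding $\eta e^{-r^2}$ and later letting $\eta\downarrow0$, we may assume that $\chi$ is positive and strictly decreasing.

If $P$ has diameter $D$, each section orthogonal to a diameter has volume at most $pv/D$. This follows by taking cones from that section to the two endpoints of the diameter. For every $r>0$, the integral is therefore at most
$$2rpv\,\chi(0)/D+v\chi(r).$$
It tends to zero as $D\to\infty$. It also tends to zero when a simplex of bounded diameter escapes to infinity. Thus a maximizing sequence is bounded, and a maximizer exists.

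Fix an edge of a maximizer. Center every chord parallel to this edge on the orthogonal hyperplane through the origin. The chord length is an affine function on the projection of the simplex, so the result is again a simplex of volume $v$. The integral increases strictly unless the chords were already centered.

The maximizer is therefore invariant under a reflection through the origin's hyperplane that exchanges the endpoints of the edge and fixes the other vertices. This holds for every edge, so the simplex is regular and centered. ∎
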